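# THE ϑ-SCHEME FOR MONOTONE EVOLUTION EQUATIONS WITH WEAKLY CONVERGENT STARTING VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ϑ-scheme with $\vartheta\in[1/2,1]$ is known to converge on arbitrary time grids for evolution equations with a monotone operator of $p$-structure, provided the starting values converge strongly. For a compactly embedded Gelfand triple, we ask whether weak convergence of the starting values is enough. This is equivalent to convergence being uniform on bounded sets of initial values.

For $u_t-\operatorname{div}a(\nabla u)=f$ with continuous, strictly monotone $a$, and for grids $t_n=\varphi(n/N)$ with $\varphi\in\mathcal C^1$ and $\varphi'>0$ on $(0,1]$, the answer is positive if and only if $a$ is affine, or $N(2\vartheta_N-1)\to\infty$, or $\int_0^1(\varphi')^{-1/(p-1)}=\infty$. For every such non-affine $a$, the Crank–Nicolson scheme on the grids $t_n=T(n/N)^\gamma$, $\gamma\ge1$, can therefore converge towards a wrong limit exactly when $\gamma<p$. On quasi-uniform grids, one initial backward Euler step prevents this. For equidistant grids, $p\ge2$ and periodically oscillating starting values, the equation satisfied by the limit is determined.

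**Keywords:** Evolution equation, monotone operator, Crank–Nicolson scheme, graded grid, nonsmooth data, homogenisation.

*Mathematics Subject Classification.* 65M12, 47J35, 35K55, 35B27.

## 1. Introduction

Parabolic equations quickly forget fine oscillations of their initial values, so that weakly convergent initial values produce strongly convergent solutions. We study whether the ϑ-scheme shares this property for the problem
$$u'+Au=f\ \text{ in }(0,T),\qquad u(0)=u_0. \tag{1.1}$$
The operators $A(t):V\to V^*$ act on a Gelfand triple $V\subseteq H\subseteq V^*$ with compact embeddings. They are monotone, coercive of order $p$ and of growth $p-1$. On a grid $0=t_0<\dots<t_N=T$ with steps $\tau_n=t_n-t_{n-1}$, the scheme is
$$\frac{u^n-u^{n-1}}{\tau_n}+A(t_{n-1}+\vartheta\tau_n)w^n=\frac1{\tau_n}\int_{t_{n-1}}^{t_n}f\,dt,\qquad w^n:=\vartheta u^n+(1-\vartheta)u^{n-1}. \tag{1.2}$$
For $\vartheta=1/2$, this is the Crank–Nicolson scheme in midpoint form.

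Emmrich [3] proved that, for $\vartheta\in[1/2,1]$ and arbitrary grids with $\tau_{\max}\to0$, the discrete solutions converge weakly towards the exact solution if $u^0\to u_0$ *strongly* in $H$. Kalita [7] treated pseudomonotone operators and inclusions under the same assumption on the starting values. For Runge–Kutta methods, see [4, 10]. It appears not to have been asked whether $u^0\rightharpoonup u_0$ suffices. The question decides whether there is any error bound, however slowly decaying, that depends on $u_0$ only through its norm in $H$.

For linear problems, such nonsmooth data estimates are classical [15]. The weak damping of the Crank–Nicolson scheme can be compensated by initial backward Euler steps [8, 11]. Another common device is the shift $\vartheta=1/2+O(\tau)$, cf. [5]. Reisinger and Whitley [12] showed by Fourier analysis that a square-root change of time restores convergence for the heat equation with Dirac data. In the linear case, however, the weak limit is always correct for starting values bounded in $H$.

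For semilinear problems, rough data limit the attainable *order* of convergence [2, 6]. The idea that oscillating data can act on the slow components through the nonlinearity is already present there.

We show that, for quasilinear problems, convergence itself can be lost, and we determine when. Let $Av=-\operatorname{div}a(\nabla v)$ with a continuous, strictly monotone, non-affine $a$ of $p$-structure, for instance the $p$-Laplacian with $p\neq2$. Let $t_n=\varphi(n/N)$ with $\varphi\in\mathcal C^1$ and $\varphi'>0$ on $(0,1]$, and let $\vartheta_N\in[1/2,1]$. Then weakly convergent starting values suffice if and only if
$$N(2\vartheta_N-1)\to\infty\qquad\text{or}\qquad\int_0^1\varphi'(s)^{-1/(p-1)}\,ds=\infty$$
(Theorem 5.2). Otherwise there are smooth starting values, arbitrarily close to $u_0$ in $L^2$ and converging weakly to $u_0$, for which a subsequence of the discrete solutions converges to a function that does not solve the equation. Thus a shift by $O(\tau)$ does not help on equidistant grids, and the critical grading exponent is $p$.

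The sufficient conditions are proved in the abstract setting. So is a nonlinear counterpart of Rannacher's procedure: on quasi-uniform grids of step size $\tau$, one initial backward Euler step of length $\tau_1\gg\tau^p$ is enough. None of the convergence proofs uses regularity of the solution or differentiability of $A$, and we do not obtain rates.

The mechanism is the following. With $\rho=(1-\vartheta)/\vartheta$, the sequence $(-\rho)^nb$ has vanishing ϑ-averages. It enters (1.2) only through the difference quotient, where it acts as an alternating force. If $b$ oscillates in space with a wavelength comparable to the time step, this force is of order one in $V^*$ although $b\rightharpoonup0$. A linear operator averages the force out, whereas a nonlinear one need not.

Sections 2 and 3 contain the setting and the compactness arguments. The sufficient conditions are established in Section 4 and their necessity in Section 5. In Section 6, we identify the limit for the equidistant Crank–Nicolson scheme with $p\geq 2$ and periodically oscillating starting values.

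## 2. Notation and the continuous problem

Let $(V,\|\cdot\|)$ be a real, separable, reflexive Banach space, densely and **compactly** embedded in the Hilbert space $(H,(\cdot,\cdot),|\cdot|)$. The dual norm is $\|\cdot\|_*$, so that $|v|^2\le\|v\|\,\|v\|_*$ for $v\in V$. Let $p\in(1,\infty)$ and $q=p/(p-1)$. The space
$$\mathcal W=\{v\in L^p(0,T;V):v'\in L^q(0,T;V^*)\}$$
embeds continuously in $\mathcal C([0,T];H)$ and compactly in $L^2(0,T;H)$. Generic constants $c$ are independent of the discretisation.

**Assumption A.** *The operators $A(t):V\to V^*$ are monotone and hemicontinuous, and $t\mapsto A(t)v$ is continuous for each $v\in V$. There are $\mu>0$, $\lambda\ge0$ and a nondecreasing function $\alpha$ such that*
$$\langle A(t)v,v\rangle\ge\mu\|v\|^p-\lambda,\qquad\|A(t)v\|_*\le\alpha(|v|)\,(1+\|v\|^{p-1}).$$

Assumption A is in force throughout, and $f\in L^q(0,T;V^*)$. For $u_0\in H$, problem (1.1) then has a unique solution $u[u_0]\in\mathcal W$, see [13, Ch. 8] or [3, Sect. 2].

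**Lemma 2.1.** *If $u_k^0\rightharpoonup u_0$ in $H$, then $u[u_k^0]\to u[u_0]$ in $L^2(0,T;H)$.*

*Proof.* The solutions are bounded in $\mathcal W$. Any subsequence thus has a further subsequence that converges weakly in $\mathcal W$, strongly in $L^2(0,T;H)$ and almost everywhere to some $\tilde u$ with $\tilde u(0)=u_0$. By monotonicity, $t\mapsto|u[u_k^0](t)-u[u_0](t)|$ is nonincreasing. Hence so is the continuous function $|\tilde u(t)-u[u_0](t)|$, which vanishes at $t=0$. □

## 3. The discrete problem and compactness

For $u^0\in H$ and $\vartheta\in[1/2,1]$, the Browder–Minty theorem gives a unique solution of (1.2) with $w^n\in V$ and $u^n\in H$.

We consider a sequence of discretisations, indexed by $k$, with $\vartheta=\vartheta_k\in[1/2,1]$ and $\tau_{\max}\to0$. The index is mostly omitted. Put $g^n=(u^n-u^{n-1})/\tau_n$. On $(t_{n-1},t_n]$, let
$$w_k=w^n,\qquad g_k=g^n,\qquad h_k=\tau_n,\qquad A_k=A(t_{n-1}+\vartheta\tau_n).$$
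Let $v_k$ be the piecewise linear interpolant of the $u^n$. We speak of an *Euler start* if the first step is taken with $\vartheta=1$. Lemmas 3.1, 3.2 and 4.1 hold, with the same proofs, for an Euler start.

**Lemma 3.1.** *Let $u_k^0\rightharpoonup u_0$ in $H$. There is $M$, depending only on $A$, $f$, $T$ and $\sup_k|u^0_k|$, such that*
$$\max_n|u^n|^2+(2\vartheta-1)\sum_n|u^n-u^{n-1}|^2+\int_0^T\big(\|w_k\|^p+\|g_k\|_*^q\big)\,dt\le M. \tag{3.1}$$
*Along a subsequence, there is $u\in\mathcal W$ with $u(0)=u_0$ such that*

- *$v_k(t)\to u(t)$ and $w_k(t)\to u(t)$ in $V^*$, uniformly in $t$;*
- *$w_k\rightharpoonup u$ in $L^p(0,T;V)$, and $w_k\to u$ in $L^r(0,T;H)$ for all $r<\infty$;*
- *$A_kw_k\rightharpoonup f-u'$ in $L^q(0,T;V^*)$.*

*Proof.* As in [3, Lemma 3.3], we test with $w^n$ and use
$$2(u^n-u^{n-1},w^n)=|u^n|^2-|u^{n-1}|^2+(2\vartheta-1)|u^n-u^{n-1}|^2. \tag{3.2}$$
Coercivity, Young's inequality and the growth condition give (3.1).

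The $v_k$ take values in a ball of $H$, which is compact in $V^*$, and $\|v_k(t)-v_k(s)\|_*\le M^{1/q}|t-s|^{1/p}$. The first assertion follows from the Arzelà–Ascoli theorem and $w^n=v_k(t_{n-1}+\vartheta\tau_n)$. By (3.1), also $w_k\rightharpoonup u$ in $L^p(0,T;V)$ and $g_k=v_k'\rightharpoonup u'$ in $L^q(0,T;V^*)$. The piecewise means of $f$ converge to $f$, which gives the third assertion. Finally,
$$\int_0^T|w_k-u|^2dt\le\sup_t\|w_k-u\|_*\int_0^T\|w_k-u\|\,dt\to0,$$
and $w_k$ is bounded in $L^\infty(0,T;H)$. □

We call such a function $u$ a *limit point*. The sequence of discretisations is called *robust* if, for all $f\in L^q(0,T;V^*)$ and $R>0$,
$$\sup_{|u^0|\le R}\ \big\|w_k-u[u^0]\big\|_{L^2(0,T;H)}\to0\quad\text{as }k\to\infty,$$
where $w_k$ is computed from $u^0$.

**Lemma 3.2.** *The sequence of discretisations is robust if and only if, for every $f$ and whenever $u^0_k\rightharpoonup u_0$ along a subsequence, every limit point equals $u[u_0]$.*

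*Proof.* Along a subsequence that defines a limit point $u$, Lemmas 2.1 and 3.1 give $w_k-u[u_k^0]\to u-u[u_0]$ in $L^2(0,T;H)$. Every bounded sequence of starting values has such a subsequence. □

The following observation is used in all that follows. Let $\rho=(1-\vartheta)/\vartheta\in[0,1]$ and $b\in H$, and put $y^n=u^n-(-\rho)^{n-m}b$ for $n\ge m$, with $0^0=1$. Then, for $n>m$,
$$\vartheta y^n+(1-\vartheta)y^{n-1}=w^n,\qquad\frac{y^n-y^{n-1}}{\tau_n}=g^n+\frac{(-\rho)^{n-m-1}}{\vartheta\tau_n}\,b. \tag{3.3}$$

## 4. Convergence

The monotonicity argument of [3] needs the norms of the starting values to converge. We restart it at a later step, after removing an alternating part.

**Lemma 4.1.** *Let $u$ be a limit point. Suppose that for each $\varepsilon\in(0,\min(1,T))$ there is $C_\varepsilon$ such that, for all large $k$, there are $m\ge1$ and $b\in H$ with*
$$t_m\le\varepsilon,\qquad\|w^m\|\le C_\varepsilon,\qquad|u^m-w^m-b|\le\varepsilon,\qquad\|b\|_*^q\int_{t_m}^Th_k^{-q}\,dt\le\varepsilon^q. \tag{4.1}$$
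*Then $u=u[u_0]$.*

*Proof.* Fix $\varepsilon$, pass to a subsequence with $t_m\to s\le\varepsilon$, and define $y^n$ as in (3.3). The $w^m=w_k(t_m)$ converge to $u(s)$ in $V^*$. Being bounded in $V$, they converge in $H$. Hence $\limsup|y^m|\le|u(s)|+\varepsilon$.

The last condition in (4.1) and $\tau_{\max}\to0$ imply $\|b\|_*\to0$. Thus $y^N\to u(T)$ in $V^*$, and so $\liminf|y^N|\ge|u(T)|$.

We test the second relation in (3.3) with $\tau_nw^n$ and sum over $n>m$. With (1.2), (3.2) for $y^n$, and Hölder's inequality, we obtain
$$\tfrac12|y^N|^2-\tfrac12|y^m|^2+\int_{t_m}^T\langle A_kw_k,w_k\rangle\,dt\le\int_{t_m}^T\langle f,w_k\rangle\,dt+2\varepsilon M^{1/p}.$$
Integration by parts in $\mathcal W$ then gives
$$\limsup_k\int_{t_m}^T\langle A_kw_k,w_k\rangle\,dt\le\int_s^T\langle f-u',u\rangle\,dt+c\varepsilon,$$
where $c$ depends only on $M$.

Let $\phi\in L^p(0,T;V)\cap L^\infty(0,T;H)$. By dominated convergence, $A_k\phi\to A\phi$ in $L^q(0,T;V^*)$. Passing to the limit in $\int_{t_m}^T\langle A_kw_k-A_k\phi,w_k-\phi\rangle\,dt\ge0$ yields
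$$\int_s^T\langle f-u'-A\phi,u-\phi\rangle\,dt\ge-c\varepsilon .$$
As $\varepsilon\to0$, also $s\to0$, so the integral over $(0,T)$ is nonnegative. Taking $\phi=u\pm\delta\psi$ with $\psi\in L^\infty(0,T;V)$ and letting $\delta\to0$, hemicontinuity gives $f-u'=Au$. □

**Theorem 4.2.** *The sequence of discretisations is robust under either of the following conditions.*

(i) *$\vartheta_k>1/2$ and $\tau_{\max}/(2\vartheta_k-1)\to0$.*

(ii) *There are numbers $\eta_k>0$ such that $h_k/\eta_k$ converges locally uniformly on $(0,T]$ to a continuous function $\omega>0$ with $\int_0^T\omega^{-q}\,dt=\infty$.*

*Proof.* By Lemma 3.2, it suffices to verify (4.1). We select a time $s_k\in(0,\varepsilon/2)$ and define $m$ by $s_k\in(t_{m-1},t_m]$. Then $t_m\le\varepsilon$ for large $k$. Note that $u^m-w^m=(1-\vartheta)\tau_mg^m$.

(i) By (3.1), the function $\|w_k\|^p+(2\vartheta-1)\tau_{\max}^{-1}|h_kg_k|^2$ has integral at most $M$. Choose $s_k$ where it is at most $2M/\varepsilon$. Then $\|w^m\|$ is bounded and $|\tau_mg^m|\to0$, so (4.1) holds with $b=0$.

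(ii) Let $\Lambda(s)=\int_s^T\omega^{-q}dt$ and $\psi=\omega^{-q}/\Lambda=-(\log\Lambda)'$. Since $\Lambda(0+)=\infty$, there is $\sigma>0$, independent of $k$, with $\varepsilon^q\int_\sigma^{\varepsilon/2}\psi\,dt>M$. By (3.1), there is $s_k\in(\sigma,\varepsilon/2)$ with
$$\|w^m\|^p+\|g^m\|_*^q\le\varepsilon^q\psi(s_k).$$
As $\psi$ is bounded on $[\sigma,\varepsilon/2]$, so is $\|w^m\|$. For $b=u^m-w^m$, uniform convergence on $[\sigma,T]$ gives
$$\|b\|_*^q\int_{t_m}^Th_k^{-q}dt\le2^{-q}\varepsilon^q\,\psi(s_k)\,h_k(s_k)^q\int_{s_k}^Th_k^{-q}dt=2^{-q}\varepsilon^q(1+o(1)).\qquad\square$$

Condition (i) covers every fixed $\vartheta>1/2$ on arbitrary grids. On quasi-uniform grids, the next theorem shows that only components of the starting value with $\|\cdot\|\approx1/\tau$ and $\|\cdot\|_*\approx\tau$ can do harm.

**Theorem 4.3.** *Let $j=1$ for an Euler start and $j=0$ otherwise. Assume $\tau:=\max_{n>j}\tau_n\le c\min_{n>j}\tau_n$.*

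(a) *Let $j=0$ and $u_k^0\rightharpoonup u_0$. If $u_k^0=x_k+b_k$ with $x_k\in V$ and*
$$\tau\|x_k\|\to0,\qquad\tau^{-1}\|b_k\|_*\to0, \tag{4.2}$$
*then the whole sequence converges to $u[u_0]$ in the sense of Lemma 3.1.*

(b) *If $j=1$ and $\tau^p/\tau_1\to0$, then the sequence of discretisations is robust.*

*Proof.* In case (b), take weakly convergent starting values and set $x_k=u^1=w^1$, $b_k=0$. Then $\tau\|x_k\|\le\tau(M/\tau_1)^{1/p}\to0$. In both cases, therefore, $u^j=x_k+b_k$ with (4.2). We verify (4.1).

Let $y^n=u^n-(-\rho)^{n-j}b_k$. By (3.3), $y^n=w^n/\vartheta-\rho y^{n-1}$, whence
$$\tau\|y^n\|\le\tau\|x_k\|+2\tau\sum_{i=j+1}^n\|w^i\|\le o(1)+c\,t_n^{1/q}.$$
Moreover, $y^n-w^n=(1-\vartheta)(y^n-y^{n-1})$, so (3.3) and (4.2) give
$$\|y^n-w^n\|_*\le\tau\big(\|g^n\|_*+o(1)\big).$$
Both estimates are uniform in $n>j$.

Let $\delta>0$. Since $1/s$ is not integrable at zero, there are $\sigma>0$, independent of $k$, and $s_k\in(\sigma,\varepsilon/2)$ such that the step $m$ containing $s_k$ satisfies $\|w^m\|^p+\|g^m\|_*^q\le\delta^q/s_k$. For large $k$, we have $m>j$ and
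$$|y^m-w^m|^2\le\|y^m-w^m\|\,\|y^m-w^m\|_*\le\big(c\,t_m^{1/q}+o(1)\big)\big(\delta s_k^{-1/q}+o(1)\big)=c\delta+o(1).$$
Choosing $c\delta<\varepsilon^2$, we obtain (4.1) with $b=(-\rho)^{m-j}b_k$. The last condition there follows from (4.2). □

## 5. Convergence towards a wrong limit

From now on, $\Omega\subset\mathbb R^d$ is a bounded domain, $p>\max(1,2d/(d+2))$, $V=W_0^{1,p}(\Omega)$ and $H=L^2(\Omega)$. Single bars now denote the Euclidean norm or the Lebesgue measure, and $\mathbb T=\mathbb R/\mathbb Z$.

**Assumption D.** *$Av=-\operatorname{div}a(\nabla v)$, where $a:\mathbb R^d\to\mathbb R^d$ is continuous and strictly monotone, with $a(\xi)\cdot\xi\ge\mu|\xi|^p-c$ and $|a(\xi)|\le c(1+|\xi|^{p-1})$.*

**Assumption G.** *The discretisations are indexed by $N$, with $\vartheta_N\in[1/2,1]$ and $t_n=\varphi(n/N)$. Here $\varphi\in\mathcal C^1([0,1])$, $\varphi(0)=0$, $\varphi(1)=T$, and $\varphi'>0$ on $(0,1]$.*

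Then $\tau_{\max}\le c/N$, and $Nh_N\to\omega:=\varphi'\circ\varphi^{-1}$ locally uniformly on $(0,T]$. By substitution and Jensen's inequality, respectively,
$$J:=\int_0^1\varphi'(s)^{-1/(p-1)}ds=\int_0^T\omega^{-q}dt,\qquad\sum_n\tau_n^{1-q}\le JN^q. \tag{5.1}$$

**Theorem 5.1.** *Let Assumptions D and G hold. Suppose that $a$ is not affine, $J<\infty$ and $\liminf N(2\vartheta_N-1)<\infty$. Then there is $u_0\in\mathcal C_c^\infty(\Omega)$ such that the following holds for $f=Au_0$, for which $u[u_0]\equiv u_0$. For every $\delta>0$, there are $u^0_N\in\mathcal C_c^\infty(\Omega)$ with*
$$\|u_N^0-u_0\|_{L^2}\le\delta,\qquad\|u_N^0\|\le cN,\qquad\|u_N^0-u_0\|_*\le c/N, \tag{5.2}$$
*hence $u_N^0\rightharpoonup u_0$, for which the discrete solutions have a limit point different from $u[u_0]$.*

*Proof.* Pass to a subsequence with $N(2\vartheta_N-1)\to\nu<\infty$. Then $\vartheta\to1/2$ and $\rho=1-(2\nu+o(1))/N$. Put
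$$\beta_n=\frac{\rho^{n-1}}{\vartheta N\tau_n}.$$
The corresponding step functions converge locally uniformly on $(0,T]$ to the positive continuous function $\beta(t)=2e^{-2\nu\varphi^{-1}(t)}/\omega(t)$. By (5.1), $\sum_n\tau_n\beta_n^q\le2^qJ$.

*Step 1: An oscillation that changes the mean flux.* Since $a$ is continuous and not affine, there are $\xi\in\mathbb R^d$, a unit vector $e$ and $s_0>0$ with
$$\zeta:=\tfrac12\big(a(\xi+s_0e)+a(\xi-s_0e)\big)-a(\xi)\ne0.$$
The function $a_e(s)=e\cdot a(\xi+se)$ is continuous and strictly increasing, and $a_e(s)s\ge\frac\mu2|s|^p-c$. It is thus a homeomorphism of $\mathbb R$.

For $F\in L^\infty(\mathbb T)$, there is a unique constant $c_F$ such that $S_F=a_e^{-1}(F+c_F)$ has mean zero, and $|c_F-a_e(0)|\le\|F\|_\infty$. Define
$$Z(F)=\int_{\mathbb T}a(\xi+S_F\,e)\,dy-a(\xi).$$
By dominated convergence and the uniqueness of $c_F$, the map $Z$ is continuous under bounded almost everywhere convergence.

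Let $F_0$ take the values $\pm\frac12(a_e(s_0)-a_e(-s_0))$ on the two halves of $\mathbb T$. Then $S_{\pm F_0}=\pm s_0\operatorname{sign}F_0$, so $Z(F_0)=Z(-F_0)=\zeta$. Mollifying $F_0$, we find $F_1\in\mathcal C^\infty(\mathbb T)$ and $\delta_0>0$ such that
$$\zeta\cdot Z(F)\ge\tfrac12|\zeta|^2\quad\text{if }\|F-F_1\|_\infty\le\delta_0\text{ or }\|F+F_1\|_\infty\le\delta_0. \tag{5.3}$$
Let $G=F_1/\beta(T)$. Choose an interval $I=(T',T)$ with $T'>0$ so short that $\|\beta_nG-F_1\|_\infty\le\delta_0/2$ for all steps meeting $I$ and all large $N$.

*Step 2: A periodic discrete solution.* Let $K\ge1$ and $\ell=KN$. Starting from $U^0=KG'$, we solve the ϑ-scheme
$$\frac{U^n-U^{n-1}}{\tau_n}=\ell\,\partial_ya_e(S^n),\qquad S^n=\ell\,\partial_yW^n,\qquad W^n=\vartheta U^n+(1-\vartheta)U^{n-1}, \tag{5.4}$$
in functions of mean zero on $\mathbb T$, with $W^n\in W^{1,p}(\mathbb T)$. By (3.3), $Y^n=U^n-(-\rho)^nU^0$ satisfies $Y^0=0$ and
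$$\frac{Y^n-Y^{n-1}}{\tau_n}=\ell\,\partial_y\big(a_e(S^n)-(-1)^n\beta_nG\big). \tag{5.5}$$
Testing with $\tau_nW^n$ and using (3.2) gives
$$\sum_n\tau_n\int_{\mathbb T}a_e(S^n)S^n\,dy\le\|G\|_\infty\sum_n\tau_n\beta_n\|S^n\|_{L^p}.$$
By Young's inequality,
$$\sum_n\tau_n\|S^n\|_{L^p}^p\le c_1,\qquad c_1\text{ independent of }K\text{ and }N. \tag{5.6}$$
Since $Y^n=W^n/\vartheta-\rho Y^{n-1}$ and $\|W^n\|_\infty\le\|S^n\|_{L^p}/\ell$, Hölder's inequality and (5.1) yield
$$\|Y^n\|_\infty\le\frac2\ell\sum_i\|S^i\|_{L^p}\le\frac2\ell\,c_1^{1/p}\Big(\sum_i\tau_i^{1-q}\Big)^{1/q}\le\frac{c_2}K,\qquad c_2=2c_1^{1/p}J^{1/q}.$$

By (5.5), the function $a_e(S^n)-(-1)^n\beta_nG$ therefore differs from a constant by at most $2c_2/(K^2N\tau_n)$. For steps meeting $I$, the numbers $N\tau_n$ are bounded away from zero. We fix $K$ so large that this difference is at most $\delta_0/2$.

As $S^n$ has mean zero, it follows that $S^n=S_F$ for some $F$ with $\|F-(-1)^nF_1\|_\infty\le\delta_0$. By (5.3), for large $N$ and all steps meeting $I$,
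$$\|S^n\|_\infty\le c,\qquad\zeta\cdot\int_{\mathbb T}\big(a(\xi+S^ne)-a(\xi)\big)\,dy\ge\tfrac12|\zeta|^2. \tag{5.7}$$

*Step 3: The starting values.* Let $u_0\in\mathcal C_c^\infty(\Omega)$ equal $\xi\cdot x$ on some ball. Inside it, choose a ball $B'$ with $K\|G'\|_\infty|B'|^{1/2}\le\delta$. By (3.1), there is $c_3$ such that
$$\Phi_N:=a(\nabla w_N)-a(\nabla u_0)\quad\text{satisfies}\quad\|\Phi_N\|_{L^q((0,T)\times\Omega)}\le c_3$$
for all starting values within $L^2$-distance $\delta$ of $u_0$. Choose a slightly smaller concentric ball $B$ with
$$\tfrac12|\zeta|^2|I|\,|B|>c_3|\zeta|\big(|I|\,|B'\setminus B|\big)^{1/p}. \tag{5.8}$$
Take $\chi\in\mathcal C_c^\infty(B')$ with $0\le\chi\le1$ and $\chi=1$ on $B$, and set
$$u_N^0(x)=u_0(x)+\chi(x)\,U^0(\ell\,e\cdot x).$$
Then (5.2) holds. For its last estimate, note that $u^0_N-u_0=N^{-1}\chi\,e\cdot\nabla[G(\ell\,e\cdot x)]$.

Pass to a subsequence as in Lemma 3.1, and suppose that the limit point is $u\equiv u_0$. Then $Aw_N\rightharpoonup f=Au_0$, so that
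$$\int_I\int_\Omega\Phi_N\cdot\nabla\psi\,dx\,dt\to0\qquad\text{for all }\psi\in V. \tag{5.9}$$
Moreover, $w_N\to u_0$ in $L^p((0,T)\times\Omega)$. This is immediate from Lemma 3.1 if $p\le2$, and follows with Ehrling's inequality if $p>2$.

*Step 4: Localisation.* We adapt the locality argument of homogenisation theory (cf. [14]). Consider the two cases
$$O=\Omega\setminus\overline{B'},\quad\tilde u^n=u_0,\qquad\text{and}\qquad O=B,\quad\tilde u^n=\xi\cdot x+U^n(\ell\,e\cdot x).$$
In both, $\tilde u^0=u_N^0$ on $O$, and $\tilde u^n$ solves (1.2) in the sense of distributions on $O$. In the second case, this follows from (5.4), because $f=0$ on $B$ and the ϑ-averages satisfy $\nabla\tilde w^n=\xi+S^n(\ell\,e\cdot x)e$. By (5.6), $\nabla\tilde w_N$ is bounded in $L^p((0,T)\times O)$, and $\tilde w_N\to u_0$ in this space.

Let $0\le\eta\in\mathcal C_c^\infty(O)$ and $D_N=a(\nabla w_N)-a(\nabla\tilde w_N)$. We test the difference of the two schemes with $\tau_n\eta\,(w^n-\tilde w^n)$ and sum. The pointwise form of (3.2) gives
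$$\int_0^T\!\!\int_O\eta\,D_N\cdot\nabla(w_N-\tilde w_N)\le-\int_0^T\!\!\int_O(w_N-\tilde w_N)\,D_N\cdot\nabla\eta\ \longrightarrow\ 0.$$
By strict monotonicity, $(a(\xi_1)-a(\xi_2))\cdot(\xi_1-\xi_2)$ is bounded away from zero on each compact set $\{|\xi_1|,|\xi_2|\le L,\ |a(\xi_1)-a(\xi_2)|\ge\varepsilon\}$. As the gradients are bounded in $L^p$ and $\eta$ is arbitrary, $D_N\to0$ in measure. Since $D_N$ is bounded in $L^q$, we conclude that $D_N\to0$ in $L^1((0,T)\times O)$.

*Step 5: Conclusion.* In (5.9), take $\psi\in\mathcal C_c^\infty(\Omega)$ with $\psi=\zeta\cdot x$ on $B'$, and split $\Omega$ into three parts.

- By Step 4, the contribution of $\Omega\setminus B'$ tends to zero.
- By Hölder's inequality, the modulus of the contribution of $B'\setminus B$ is at most the right-hand side of (5.8).
- On $B$, Step 4 allows us to replace $\Phi_N$ by $a(\xi+S^n(\ell\,e\cdot x)e)-a(\xi)$. For $P\in L^\infty(\mathbb T)$, we have $\int_BP(\ell\,e\cdot x)\,dx=|B|\int_{\mathbb T}P\,dy+O(\|P\|_\infty/\ell)$. By (5.7), the lower limit of this contribution is at least the left-hand side of (5.8).

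Thus (5.8) contradicts (5.9), and the limit point is not $u[u_0]$. □

We can now state the main result.

**Theorem 5.2.** *Under Assumptions D and G, the ϑ-scheme is robust if and only if at least one of the following holds:*
$$a\text{ is affine},\qquad N(2\vartheta_N-1)\to\infty,\qquad\int_0^1\varphi'(s)^{-1/(p-1)}ds=\infty.$$
*In particular, if $a$ is not affine, the Crank–Nicolson scheme on the grids $t_n=T(n/N)^\gamma$, $\gamma\ge1$, is robust if and only if $\gamma\ge p$.*

*Proof.* If $a$ is affine, then $Aw_N\rightharpoonup Au$, so every limit point solves (1.1). The other two conditions are sufficient by Theorem 4.2 and (5.1). Necessity follows from Theorem 5.1 and Lemma 3.2. For $\varphi(s)=Ts^\gamma$, the integrand is a multiple of $s^{-(\gamma-1)/(p-1)}$. □

**Remark 5.3.** By (5.2), neither of the two limits in (4.2) can be weakened to boundedness.

The condition $\tau^p/\tau_1\to0$ in Theorem 4.3(b) is also sharp. Let $A$ be the $p$-Laplacian with $p>2$, and let an Euler step of length $\tau_1\le cN^{-p}$ be followed by $N$ equal Crank–Nicolson steps. Take $u_0$, $f$ and $u_N^0$ from the proof above with $\varphi(s)=Ts$. Then $\|Au_N^0\|_{L^2}\le cN^p$ and $\|Au^0_N\|_*\le cN^{p-1}$. The starting values $u_N^0+\tau_1(Au_N^0-f)$ therefore converge weakly to $u_0$, and the Euler step maps them to $u_N^0$. Steps 2–5, applied on $(\tau_1,T)$, again give a wrong limit.

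## 6. The limit equation

Let Assumption D hold with $p\ge2$. Let $\vartheta=1/2$ and $\tau_n=\tau=T/N$ with $N$ even. For functions of $(x,y)\in\Omega\times\mathbb T^d$, write $\phi_\tau(x)=\phi(x,x/\tau)$. Put $Q=(0,T)\times\Omega$, and let $\mathcal Y$ consist of the functions in $L^p(Q;W^{1,p}(\mathbb T^d))$ with mean zero in $y$.

We use two-scale convergence [1, 9], with $t$ as a parameter. A bounded sequence $(F_N)$ in $L^r(Q)$, $1<r<\infty$, has a subsequence with a two-scale limit $F\in L^r(Q\times\mathbb T^d)$. This means that $\int_QF_N\phi_\tau\to\int_{Q\times\mathbb T^d}F\phi$ for all $\phi\in L^{r/(r-1)}(Q;\mathcal C(\mathbb T^d))$. The norm is lower semicontinuous under this convergence, and the same facts hold on $\Omega$. If $F_N\rightharpoonup F$ in $L^p(0,T;V)$, the two-scale limits of $\nabla F_N$ have the form $\nabla F+\nabla_yW$ with $W\in\mathcal Y$.

**Theorem 6.1.** *Let $u_N^0=u_0+(z_0)_\tau$, where $u_0\in H$ and $z_0\in\mathcal C(\overline\Omega\times\mathbb T^d)$ has mean zero in $y$. Then the discrete solutions converge, in the sense of Lemma 3.1, to the first component of the unique solution $(u,W^+,W^-)\in\mathcal W\times\mathcal Y^2$ of*
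$$u'-\operatorname{div}\int_{\mathbb T^d}\tfrac12(\Sigma^++\Sigma^-)\,dy=f,\qquad u(0)=u_0,\qquad\operatorname{div}_y\Sigma^\pm=\pm2z, \tag{6.1}$$
$$z(t)=z_0+\int_0^t(W^+-W^-)\,ds, \tag{6.2}$$
$$\Sigma^\pm=a(\nabla u+\nabla_yW^\pm). \tag{6.3}$$

*Proof.* On $(t_{2j-2},t_{2j}]$, let $w_N^+=w^{2j}$ and $w_N^-=w^{2j-1}$. Let $u$ be a limit point. As in Lemma 3.1, both $w_N^\pm$ converge to $u$, weakly in $L^p(0,T;V)$ and strongly in $L^2(Q)$. Along a subsequence, $\nabla w_N^\pm$ and $a(\nabla w_N^\pm)$ have two-scale limits $\nabla u+\nabla_yW^\pm$ and $\Sigma^\pm$. The first two relations in (6.1) follow from Lemma 3.1. Define $z$ by (6.2).

Let $\phi\in\mathcal C_c^\infty(\Omega\times\mathbb T^d)$ have mean zero in $y$, and write $\phi=\operatorname{div}_y\Psi$ with $\Psi=\nabla_y\Delta_y^{-1}\phi$. Since $u^{2j}-u^{2j-2}=2(w^{2j}-w^{2j-1})$ and $\tau^{-1}\phi_\tau=\operatorname{div}(\Psi_\tau)-(\operatorname{div}_x\Psi)_\tau$, we have
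$$(u^{2j}-u_N^0,\phi_\tau)=-\int_0^{t_{2j}}\!\!\int_\Omega\Big(\nabla(w_N^+-w_N^-)\cdot\Psi_\tau+(w_N^+-w_N^-)(\operatorname{div}_x\Psi)_\tau\Big).$$
If $t_{2j}\to t$, the right-hand side tends to $\iint(z(t)-z_0)\phi\,dy\,dx$. As also $u^{2j}\rightharpoonup u(t)$ in $H$, the two-scale limit of $u^{2j}$ is $u(t)+z(t)$.

Next, note that
$$u^{2j}-u^{2j-1}=2(u^{2j}-w^{2j}),\qquad u^{2j-1}-u^{2j-2}=-2(u^{2j-2}-w^{2j-1}).$$
We test the even and the odd steps separately with $\tau\phi_\tau$, now for any $\phi\in\mathcal C_c^\infty(\Omega\times\mathbb T^d)$, and integrate against a smooth function of $t$. The term with $f$ vanishes in the limit because $\tau\phi_\tau\rightharpoonup0$ in $V$. This gives $\operatorname{div}_y\Sigma^\pm=\pm2z$.

Put $E(t)=\frac12\|u(t)+z(t)\|^2_{L^2(\Omega\times\mathbb T^d)}$. We test the equations in (6.1) with $u$ and $W^\pm/2$, and use (6.2) and the fact that $z$ has mean zero in $y$. This yields
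$$E(T)+\frac12\sum_\pm\int_{Q\times\mathbb T^d}\Sigma^\pm\cdot(\nabla u+\nabla_yW^\pm)=E(0)+\int_0^T\langle f,u\rangle\,dt. \tag{6.4}$$
On the discrete level, (3.2) gives
$$\frac12\|u^N\|_{L^2}^2+\frac12\sum_\pm\int_Qa(\nabla w_N^\pm)\cdot\nabla w_N^\pm=\frac12\|u_N^0\|_{L^2}^2+\int_0^T\langle f,w_N\rangle\,dt.$$
The right-hand side converges to that of (6.4), and $\liminf\frac12\|u^N\|_{L^2}^2\ge E(T)$. Hence the upper limit of the discrete sum is at most the sum in (6.4).

For continuous vector fields $\Xi^\pm$ on $\overline Q\times\mathbb T^d$, we may therefore pass to the limit in
$$\sum_\pm\int_Q\big(a(\nabla w_N^\pm)-a(\Xi_\tau^\pm)\big)\cdot(\nabla w_N^\pm-\Xi_\tau^\pm)\ge0$$
and obtain
$$\sum_\pm\int_{Q\times\mathbb T^d}\big(\Sigma^\pm-a(\Xi^\pm)\big)\cdot(\nabla u+\nabla_yW^\pm-\Xi^\pm)\ge0.$$
By density, this holds for all $\Xi^\pm\in L^p$, and Minty's argument gives (6.3).

Finally, we apply the computation leading to (6.4), on $(0,t)$, to the difference of two solutions. Monotonicity shows that $u$ and $z$ are unique, and strict monotonicity then gives uniqueness of $W^\pm$. The whole sequence therefore converges. □

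For $z_0=0$, the solution has $W^\pm=0$, and we recover (1.1). For affine $a$, the correctors $W^\pm$ drop out of the mean flux. In general, the equation for $u$ is coupled to the amplitude $z$ of the alternating mode, which has no counterpart in the continuous problem.
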